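# Cross-world Independence from Small-noise Markov Video: A Sharp Criterion for Escape Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an outcome would have occurred under another action depends on the joint law of two potential outcomes. This law is usually fixed by assuming monotonicity or independence. We study when the dynamics recorded in a video force independence. An unconfounded action is followed by a Markov chain of frames with small noise $\varepsilon$, started at its unique stable rest state. The outcome is an escape before a given horizon. Noise is fresh at every frame, but the two worlds may share it in any way. For long horizons at which neither outcome is nearly certain, we prove that the identified set of the retrospective counterfactual has width $\exp\{-(J-B_0+o(1))/\varepsilon\}$, where $J$ and $B_0$ solve two shortest-path problems. The rate $J-B_0$ is positive exactly when no cheapest factual escape is, frame by frame, at least as surprising as some counterfactual escape. Every compatible model then makes the potential outcomes asymptotically independent, even in cases where the Tian–Pearl bounds tend to $[0,1]$. If instead the cheapest factual escape is unique and the domination is strict, the set fills the interval from the independent value to one.

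## 1 Introduction

An embodied agent that reviews a failure needs to know whether a different action would have avoided it. *Video Causal Understanding with Scene-conditioned Counterfactuals* (Anonymous, n.d.) poses this as a retrospective query and proposes that the temporal structure of video makes it answerable. In that paper, temporal structure removes confounding. The step from interventions to counterfactuals rests on a separate postulate, its Assumption 3.4: the potential outcomes are independent given the scene. The classical alternative is monotonicity (Pearl, 1999). Without either, the outcome probabilities give only the bounds of Tian & Pearl (2000).

As an example, suppose a robot can carry a full glass with a stiff arm or a loose arm. Either way the glass spills on half of all long trips. Today the arm was stiff and the glass spilled. Would it have spilled with a loose arm? Monotonicity answers with probability $1$, independence answers $1/2$, and the Tian–Pearl bounds allow all of $[0,1]$.

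Video also shows how a spill builds up. Suppose it takes a few large jolts under one action and many small ones under the other. One run of bad luck could then serve both worlds only by being both intense and long, which is much rarer than either kind of spill. This suggests that the two spills are nearly independent, however the worlds share their noise.

Mediators are known to tighten bounds on the probability of causation (Dawid, Humphreys & Musio, 2019), and bounds for dynamic models can be computed numerically (Haugh & Singal, 2023). Exact identification from interventional laws is nevertheless exceptional (Bareinboim et al., 2022). We know of no earlier criterion for a long noisy mediating process to force independence in every compatible model.

This paper gives such a criterion. Our setting is an unconfounded action, fresh noise at each frame, and escape from a single stable state in the small-noise limit (Assumptions 3.1–3.5). Within it, we make three contributions:

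1. We find the exact exponential order of the width of the identified set, at long horizons where neither outcome is nearly certain.
2. We show that the width decays exponentially if and only if a frame-by-frame domination condition fails. The set then collapses to the value given by cross-world independence.
3. We show that this value is always the asymptotic lower endpoint. Under strict domination by a unique cheapest escape, the upper endpoint tends to one.

## 2 Related Works

**Probabilities of causation: bounds and added assumptions.** Robins & Greenland (1989) showed that the probability of causation is not identified from population data, and Tian & Pearl (2000) gave sharp bounds. Point answers have come from monotonicity (Pearl, 1999), a chosen noise mechanism (Oberst & Sontag, 2019), or a specified cross-world correlation (Bodik, 2026). We place no restriction on how the worlds are coupled within a frame.

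**Mediating processes: chains and dynamic models.** Dawid, Humphreys & Musio (2019) derive bounds for chains of binary complete mediators. Theirs is the closest work in aim. Haugh & Singal (2023) bound counterfactuals in dynamic models by optimization. De Lara (2025) describes the counterfactual laws of Markovian models. We treat general compact state spaces and find the order of the sharp bounds in a metastable limit.

**Couplings and rare events: the tools used here.** Our compatible models are known as co-adapted or bicausal couplings (Backhoff et al., 2017). They can be much weaker than unrestricted couplings (Burdzy & Kendall, 2000). Asymptotic independence of extremes under a fixed Gaussian coupling goes back to Sibuya (1960). Gao & Jiang (2010) prove finite-horizon large deviations under uncertain covariance, in the spirit of our Proposition A.2. Our small-noise setting and single-chain estimates follow Freidlin & Wentzell (2012) and Kifer (1990), and Proposition A.5 is a form of exponential leveling (Day, 1982). Reducing dependence to local coincidences is familiar from Poisson approximation (Arratia, Goldstein & Gordon, 1989). The new step is a sharp relative estimate that holds over all co-adapted couplings and exponentially long horizons, although the coupled pair need not be Markov or mixing.

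## 3 Problem Formulation

**Problem setup.** Fix the pre-action scene and co-actions, and condition on them throughout. The target action is $A\in\{0,1\}$, where $0$ is the action taken in the episode under review.

Under action $a$, the potential video is $X^a=(X^a_t)_{t\ge0}$. Its frames lie in $\hat K_a=K_a\cup\{\dagger\}$. Here $K_a$ is a compact metric space, and the isolated absorbing state $\dagger$ records that the outcome has occurred. The video starts at $o_a\in K_a$ and has transition kernel $P_a$, which depends on a noise level $\varepsilon$. For an integer horizon $T$, set

$$\tau_a=\min\{t:X^a_t=\dagger\},\qquad Y(a)=\mathbb I\{\tau_a\le T\},\qquad p_a=\mathbb P(Y(a)=1).$$

**Event-level objective.** The query is

$$\psi=\mathbb P\big(Y(1)=1\mid A=0,\ Y=1\big),$$

so $1-\psi$ is the probability of necessity. Cross-world independence gives $\psi=p_1$. The Tian–Pearl bounds for an unconfounded action are

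$$\frac{(p_0+p_1-1)_+}{p_0}\le\psi\le\min\Big\{1,\frac{p_1}{p_0}\Big\}.\tag{1}$$

**Assumptions.** The first two assumptions are causal.

**Assumption 3.1** (Unconfounded action). *The observed video is $X^A$, both actions have positive probability, and $A$ is independent of $(X^0,X^1)$.*

**Assumption 3.2** (Frame sufficiency). *Let $\mathcal F_t$ be generated by both potential videos up to time $t$. For each $a$,*
$$\mathbb P(X^a_{t+1}\in\cdot\mid\mathcal F_t)=P_a(X^a_t,\cdot).$$

Assumption 3.2 holds in every Markovian structural causal model (SCM)

$$X^a_{t+1}=f_t(a,X^a_0,\dots,X^a_t,U_t),\qquad U_0,U_1,\dots\text{ independent},\tag{2}$$

that reproduces the observed kernels. Both worlds read the same $U_t$, and the functions $f_t$ are otherwise arbitrary.

A *compatible model* is any joint law of $(X^0,X^1)$ satisfying Assumption 3.2. All compatible models give the same observational and interventional laws. In each of them,

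$$\psi-p_1=\operatorname{Cov}\big(Y(0),Y(1)\big)/p_0.$$

The *identified set* $\Psi$ is the set of values of $\psi$ over compatible models. It is an interval, because mixtures of compatible models are compatible. It contains $p_1$, because the worlds can be run independently, which is a model of the form (2).

The remaining assumptions concern each kernel separately. Write $D_a(\rho)$ for the open ball of radius $\rho$ about $o_a$ in $K_a$.

**Assumption 3.3** (Small noise). *There is a continuous $c_a:K_a\times\hat K_a\to[0,\infty]$ such that, for every open $O\subset\hat K_a$ and uniformly in $x\in K_a$,*
$$P_a(x,O)^\varepsilon\longrightarrow\exp\Big\{-\inf_{y\in O}c_a(x,y)\Big\}\qquad(\varepsilon\to0).$$

Set $c_a(\dagger,\dagger)=0$ and $c_a(\dagger,y)=\infty$ for $y\ne\dagger$. For a path $x$ of world $a$, the *surprise* at time $t$ is $s_t(x)=c_a(x_{t-1},x_t)$. The *cost* of the path is the sum of its surprises.

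**Assumption 3.4** (Stable rest state). *We have $c_a(o_a,o_a)=0$, and $c_a(x,\dagger)>0$ for all $x\in K_a$. Some path from $o_a$ to $\dagger$ has finite cost. For every $\rho>0$ there is $n$ such that every zero-cost path of $n$ steps starting in $K_a$ ends in $D_a(\rho)$.*

**Assumption 3.5** (Local overlap). *For every $\eta>0$ there is $\rho>0$ such that, for small $\varepsilon$ and all $x,y\in D_a(\rho)$,*
$$\|P_a(x,\cdot)-P_a(y,\cdot)\|_{\rm TV}\le1-e^{-\eta/\varepsilon}.$$

These conditions cover nonlinear Gaussian dynamics in any dimension and energy-based next-frame models at temperature $\varepsilon$, provided they have a stable rest state as above (Appendix B).

## 4 Methodology

Section 4.1 computes the width of the identified set. Section 4.2 characterizes when it decays exponentially. The proofs are in Appendix A.

### 4.1 The Identification Exponent

An *escape path* of world $a$ is a sequence $(x_t)_{t\in\mathbb Z}$ in $\hat K_a$ that tends to $o_a$ as $t\to-\infty$ and is eventually absorbed at $\dagger$. Time shifts of escape paths are escape paths. Define

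$$B_a=\inf_{x^a}\sum_t s_t(x^a),\qquad J=\inf_{x^0,x^1}\sum_t\max\{s_t(x^0),s_t(x^1)\},\tag{3}$$

where $x^a$ ranges over escape paths of world $a$. A path of cost $B_a$ is *optimal*. The second sum is the *joint cost* of the pair.

The maximum appears because two transitions of probabilities $e^{-s/\varepsilon}$ and $e^{-s'/\varepsilon}$ can be made to occur together with probability $e^{-\max\{s,s'\}/\varepsilon}$, and no more. Frame sufficiency prevents surprise in one frame from being reused in another.

**Theorem 4.1** (Width of the identified set). *Suppose Assumptions 3.1–3.5 hold. For all $\eta>0$ and $\kappa\in(0,1)$ there are $\varepsilon_0>0$ and $T_0$ such that the following hold for all $\varepsilon\le\varepsilon_0$ and $T\ge T_0$.*

1. *Every compatible model satisfies*
$$|\psi-p_1|\le e^{-(J-B_0-\eta)/\varepsilon}.$$
2. *If $p_0,p_1\le1-\kappa$, some compatible Markovian SCM satisfies*
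$$\psi-p_1\ge e^{-(J-B_0+\eta)/\varepsilon}.$$
3. *With $B=\min\{B_0,B_1\}$, every compatible model satisfies*
$$\psi\ge p_1-e^{-(B/2-\eta)/\varepsilon}.$$

Let $\varepsilon\to0$ and $T\to\infty$ with $p_0,p_1\le1-\kappa$. Parts 1 and 2 give

$$-\varepsilon\log\operatorname{width}(\Psi)\longrightarrow J-B_0,\tag{4}$$

and the same limit holds if only Markovian SCMs are allowed.

By (8) below, the corresponding exponent for the Tian–Pearl interval (1) is $\max\{B_0,B_1\}-B_0$. Knowing the dynamics therefore replaces a maximum of sums by a sum of maxima. When $B_1\le B_0$, the Tian–Pearl exponent is zero while (4) can be positive.

### 4.2 When the Dynamics Force Independence

Say that a path $x^0$ *dominates* $x^1$ if $s_t(x^1)\le s_t(x^0)$ for all $t$.

**Theorem 4.2** (Domination criterion). *Suppose Assumptions 3.1–3.5 hold.*

1. *We have $J>B_0$ if and only if no optimal escape path of world $0$ dominates an escape path of world $1$. If $B_0=B_1$, this holds unless the two worlds have optimal paths with equal surprises at every time.*
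2. *Suppose world $0$ has exactly one optimal path $z$ that first reaches $\dagger$ at time $0$. Suppose that, for some $R$, an escape path $y$ of world $1$ satisfies*
$$y_t=o_1\ \ (t\le-R),\qquad y_0=\dagger,\qquad s_t(y)<s_t(z)\ \ (-R<t\le0).$$
*Then the Hausdorff distance between $\Psi$ and $[p_1,1]$ tends to zero as $\varepsilon\to0$ and $T\to\infty$.*

When $J>B_0$, every cell of the joint law of $(Y(0),Y(1))$ is within $p_0e^{-(J-B_0-\eta)/\varepsilon}$ of the product law. Cross-world independence then holds up to an exponentially small error. If in addition $p_0$ and $p_1$ stay away from $0$ and $1$, no compatible model is monotone in either direction once $\varepsilon$ is small.

## 5 A Solvable Scene

### 5.1 Setup

We model the glass by

$$X^a_{t+1}=\lambda_aX^a_t+\sqrt{\varepsilon(1-\lambda_a^2)}\;\xi^a_t,\qquad X^a_0=0,$$

with standard Gaussian innovations and distinct $\lambda_0,\lambda_1\in(0,1)$. The action changes the memory of the process but not its stationary variance. A spill is an exit from $K_0=[-2,1]$ or from $K_1=[-2,\theta]$, where $0<\theta\le1$. Set

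$$r=\frac{\sqrt{(1-\lambda_0^2)(1-\lambda_1^2)}}{1-\lambda_0\lambda_1}<1.$$

Appendix B shows that

$$J-B_0=\frac{(\theta-r)_+^2}{2(1-r^2)},\tag{5}$$

and that Theorem 4.2(2) applies when $\theta<r$. Choose $T=\lceil\log2/\mathbb P(\sqrt\varepsilon\,\xi>\theta)\rceil$. Then $p_1\to1/2$, while $p_0\to1/2$ if $\theta=1$ and $p_0\to0$ otherwise.

### 5.2 Comparison with Baseline Answers

Table 1: Limits as $\varepsilon\to0$ of the answers for $\psi$. All entries are derived analytically.

| Method | $\theta=1$ | $r<\theta<1$ | $\theta<r$ |
|---|---|---|---|
| Tian–Pearl bounds | $[0,1]$ | $[0,1]$ | $[0,1]$ |
| Monotonicity | $1$ | $1$ | $1$ |
| Cross-world independence | $1/2$ | $1/2$ | $1/2$ |
| Identified set $\Psi$ | $\{1/2\}$ | $\{1/2\}$ | $[1/2,1]$ |

**Analysis of Results.** At $\theta=1$ the average effect of the action vanishes, yet the probability of necessity tends to $1/2$ in every compatible model. The middle column shows that identification holds on an open set of parameters. Below the threshold $\theta=r$, independence and monotonicity are the two endpoints of the limiting identified set.

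## 6 Conclusion

For escape outcomes of small-noise Markov dynamics with fresh noise at each frame, video can replace a postulate on the joint law of the potential outcomes. The remaining ambiguity has exponent $J-B_0$. Whether this exponent is positive is decided by comparing, frame by frame, how the outcome builds up under the two actions.

## 7 Discussion

Frame sufficiency is a substantive assumption that the observed law cannot verify. It is implied by the usual independence of errors across the nodes of an SCM. It can fail if a hidden state carries memory, or if the two worlds read the same noise at different times. Our query also conditions only on the scene, the action and the outcome. Conditioning on all post-action frames is a different problem.

Identification is asymptotic and can be slow. In Section 5, with $\theta=1$, $\lambda_0=0.9$ and $\lambda_1=0.5$, the width decays roughly as $T^{-0.19}$.

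When $J=B_0$ but the hypotheses of Theorem 4.2(2) fail, (4) excludes exponential decay without deciding whether the width tends to zero. Finally, the model built for Theorem 4.2(2) satisfies Assumption 3.2 but need not have the form (2).

## A Technical Appendix

We first study paths and escapes over short windows. A martingale identity then extends these estimates to arbitrary horizons.

"For small $\varepsilon$" refers to a threshold that never depends on the compatible model, the horizon or a time index. The same holds for constants $C$. We write $\mathbb P^a_x$ for the law of chain $a$ started at $x$, and $I^a_t=\mathbb I\{\tau_a>t\}$.

### A.1 Paths

Let
$$g(\rho)=\max_a\sup_{x\in D_a(\rho)}c_a(o_a,x),\qquad \underline c=\min_a\min_{x\in K_a}c_a(x,\dagger).$$
Then $g(\rho)\to0$ as $\rho\to0$, and $0<\underline c<\infty$.

**Proposition A.1** (Path geometry).

1. *For every $\rho>0$ there are $n$ and $\gamma>0$ such that every $n$-step path starting in $K_a$ with cost below $\gamma$ ends in $D_a(\rho)$.*
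2. *For all $\rho,C>0$ there is $L$ such that any pair of paths of $L$ frames in $K_0\times K_1$, with joint cost at most $C$, visits $D_0(\rho)\times D_1(\rho)$. The same holds for a single path.*
3. *A path from $D_a(\rho)$ to $\dagger$ costs at least $B_a-g(\rho)$. A pair from $D_0(\rho)\times D_1(\rho)$ to $(\dagger,\dagger)$ has joint cost at least $J-g(\rho)$.*
4. *We have $\underline c\le B_a\le J\le B_0+B_1-\underline c$.*
5. *Escape paths with bounded costs and a common absorption time have a subsequence converging framewise to an escape path. The infima in (3) are attained.*

*Proof.* (1) Take $n$ from Assumption 3.4, large enough for both worlds. The $n$-step paths that start in $K_a$ and end outside $D_a(\rho)$ form a compact set. The cost is continuous and positive on it.

(2) Among $\lfloor C/\gamma\rfloor+1$ consecutive stretches of $n$ steps, one has joint cost below $\gamma$. Apply (1). For a single path, keep the other at rest.

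(3) Precede the paths by rest at $o_a$. This produces escape paths and adds at most $g(\rho)$.

(4) The step into $\dagger$ costs at least $\underline c$, and a joint cost is at least each individual cost. Aligning the absorption steps of two paths saves at least $\underline c$ from the sum of their costs.

(5) Compactness gives a framewise limit. It has the same absorption time because $\dagger$ is isolated, and finite cost by Fatou's lemma. Its $n$-step stretches in the distant past cost less than $\gamma$, so by (1) it tends to $o_a$. Applying this to a minimizing sequence shows that $B_a$ is attained.

For $J$, choose $\rho$ with $g(\rho)<\underline c/2$, and take $L$ from (2) with $C=J+1$. Consider a pair of joint cost at most $C$ whose absorption times differ by more than $L$. The later path visits its ball after the earlier one is absorbed. By (3) and (4), the joint cost is then at least $B_0+B_1-g(\rho)\ge J+\underline c/2$. So the difference of absorption times is bounded along a minimizing sequence. After a common shift and passage to a subsequence, both times are constant, and the preceding argument applies. ∎

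### A.2 Escape Probabilities

**Proposition A.2** (Joint cost). *Fix an integer $M$ and $v,\eta>0$. For small $\varepsilon$, in every compatible model and for every $t$,*
$$\mathbb P\Big(\sum_{j=t+1}^{t+M}\max_a s_j(X^a)\ge v\ \Big|\ \mathcal F_t\Big)\le e^{-(v-\eta)/\varepsilon}.$$
*This remains true for arbitrary initial states.*

*Proof.* Let $\tilde c_a=\min\{c_a,v\}$ and fix $\omega>0$. By uniform continuity, we can cover $\hat K_a$ by finitely many open sets $O$ on which $\tilde c_a(x,\cdot)$ varies by at most $\omega$, for every $x$. Assumption 3.3 gives
$$P_a(x,O)\le\exp\Big\{-\Big(\inf_O\tilde c_a(x,\cdot)-\omega\Big)/\varepsilon\Big\}$$
for small $\varepsilon$. Summing over the cover,
$$\int e^{\tilde c_a(x,y)/\varepsilon}P_a(x,dy)\le e^{3\omega/\varepsilon}.$$
This also holds at $x=\dagger$.

Let $W_j=\max_a\min\{s_j(X^a),v\}$. The exponential of a maximum is at most the sum of the exponentials, so Assumption 3.2 gives $\mathbb E[e^{W_j/\varepsilon}\mid\mathcal F_{j-1}]\le2e^{3\omega/\varepsilon}$. The event in question implies $\sum_jW_j\ge v$. Markov's inequality bounds its conditional probability by $2^Me^{-(v-3M\omega)/\varepsilon}$. Take $\omega<\eta/(3M)$. ∎

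Combining this with Proposition A.1(1) gives a *relaxation property*: for every $\rho$ there is $n$ such that $\mathbb P^a_x(X_n\in D_a(\rho))\to1$ uniformly in $x\in K_a$.

From now on $\eta\in(0,\underline c/2)$, and $q_a=e^{-(B_a-\eta)/\varepsilon}$.

**Proposition A.3** (Upper estimates). *There is $L$ such that, with $i^-=(i-L)_+$, every compatible model satisfies, for small $\varepsilon$ and all $i,j\ge1$,*
$$\mathbb P(\tau_a=i\mid\mathcal F_{i^-})\le q_aI^a_{i^-},\tag{6}$$
$$\mathbb P(\tau_0=i,\tau_1=j)\le e^{-(J-2\eta)/\varepsilon}\,\mathbb P(\tau_0>k^-),\qquad k=\min\{i,j\}.\tag{7}$$

*Proof.* Choose $\rho$ with $g(\rho)\le\eta/2$. Take $L$ from Proposition A.1(2) with $C=B_0+B_1$.

On $\{\tau_a=i\}$, consider the path from time $i^-$ to time $i$. Either its cost exceeds $C$, or it visits $D_a(\rho)$. The visit occurs at time $0$ if $i^-=0$, and is given by Proposition A.1(2) otherwise. In both cases the cost is at least $B_a-\eta/2$. Proposition A.2, applied with $\eta/2$, gives (6).

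Suppose $|i-j|<L$. On $\{\tau_0=i,\tau_1=j\}$, the same argument applied to the pair shows that the $2L$ steps after time $k^-$ have joint cost at least $J-\eta/2$. Proposition A.2 gives (7).

Suppose $|i-j|\ge L$. The earlier event is measurable at the time on which (6) conditions for the later event. Applying (6) twice bounds the probability by $q_0q_1\mathbb P(\tau_0>k^-)$. Since $J\le B_0+B_1$, this gives (7). ∎

**Proposition A.4** (Lower estimates). *There is $L'$ such that, for small $\varepsilon$,*
$$\mathbb P^a_x(\tau_a\le L')\ge e^{-(B_a+\eta)/\varepsilon}\qquad(x\in K_a).$$
*There is also a mechanism of the form (2), with kernels $P_0,P_1$, that absorbs both worlds within $L'$ steps with probability at least $e^{-(J+\eta)/\varepsilon}$ from any initial pair.*

*Proof.* Take a minimizing pair in (3) and replace its distant past by rest. After a shift we obtain paths $x^a_0=o_a,\dots,x^a_R=\dagger$ with joint cost at most $J+\eta/3$. Let $O^a_t$ be the open ball of radius $\rho$ about $x^a_t$, taken to be $\{\dagger\}$ when $x^a_t=\dagger$. For small $\rho$ and then small $\varepsilon$,
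$$P_a(x,O^a_t)\ge\exp\big\{-\big(s_t(x^a)+\eta/(3R)\big)/\varepsilon\big\}\qquad(x\in O^a_{t-1}).$$

First run the worlds independently for $n$ steps. By relaxation they reach $O^0_0\times O^1_0$ with probability at least $1/2$.

In the $t$-th of the next $R$ steps, draw a shared uniform variable $U$. World $a$, currently at $x$, samples from $P_a(x,\cdot)$ conditioned on $O^a_t$ if $U\le P_a(x,O^a_t)$. Otherwise it samples from $P_a(x,\cdot)$ conditioned on the complement. Each world has the correct kernel and uses only its own state and fresh noise.

Both worlds enter their targets with probability equal to the smaller of the two target probabilities. Both are therefore absorbed with probability at least $\frac12e^{-(J+2\eta/3)/\varepsilon}$.

The single-world bound follows in the same way from an optimal path. Take $L'$ large enough for all three constructions, and fill any extra steps independently. ∎

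Let $\Theta_a=\sum_{t=0}^{T-1}\mathbb P(\tau_a>t)\ge1$. For $T\ge L'$,

$$\frac{\Theta_a}{2L'}\,e^{-(B_a+\eta)/\varepsilon}\le p_a\le Tq_a.\tag{8}$$

The upper bound follows from (6). For the lower bound, Proposition A.4 gives
$$p_a\ge e^{-(B_a+\eta)/\varepsilon}\sum_{0\le k<\lfloor T/L'\rfloor}\mathbb P(\tau_a>kL'),$$
and the sum is at least $\Theta_a/(2L')$ by monotonicity.

**Proposition A.5** (Forgetting). *Let $\delta=e^{-1/\varepsilon^2}$. For small $\varepsilon$ there is an integer $\ell\le e^{\eta/\varepsilon}$ such that, for both $a$, all $x,y\in K_a$ and all $t\ge0$,*
$$\mathbb P^a_y(\tau_a>t)-\mathbb P^a_x(\tau_a>t)\le\mathbb P^a_x(\tau_a\le\ell)+\delta.$$

*Proof.* Let $Q$ be the kernel obtained from $P_a$ by redirecting transitions into $\dagger$ to $o_a$. Take $\rho$ from Assumption 3.5 with $\eta/2$, and $n$ from the relaxation property, for both worlds at once.

Two independent $Q$-chains both lie in $D_a(\rho)$ after $n$ steps with probability at least $1/4$. They can then be coupled in one step with probability at least $e^{-\eta/(2\varepsilon)}$. Thus $Q^{n+1}$ contracts total variation by the factor $1-\frac14e^{-\eta/(2\varepsilon)}$. With
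$$\ell=(n+1)\big\lceil4\varepsilon^{-2}e^{\eta/(2\varepsilon)}\big\rceil,$$
any two rows of $Q^\ell$ are within $\delta$ in total variation.

The claim is immediate for $t\le\ell$. For $t>\ell$, put $f(z)=\mathbb P^a_z(\tau_a>t-\ell)$. The original and redirected chains agree until absorption, so
$$\mathbb P^a_y(\tau_a>t)\le Q^\ell f(y)\le Q^\ell f(x)+\delta\le\mathbb P^a_x(\tau_a>t)+\mathbb P^a_x(\tau_a\le\ell)+\delta.\qquad∎$$

### A.3 Reduction to Near-simultaneous Escapes

Given a compatible model, let $\mathbb P^{[t]}$ follow it until time $t$ and then run the worlds independently. This is again a compatible model. If $G^a$ is an event concerning world $a$, Assumption 3.2 gives

$$\mathbb E\big[\mathbb P(G^0\mid\mathcal F_t)\,\mathbb P(G^1\mid\mathcal F_t)\big]=\mathbb P^{[t]}(G^0\cap G^1).\tag{9}$$

**Proposition A.6** (Covariance decomposition). *Fix integers $0=t_0<\dots<t_N=T$, and let $G^a_k=\{t_k<\tau_a\le t_{k+1}+\ell\}$. There are random variables $H^a_k\in[0,1]$ such that, with $\bar H^a_k=\mathbb E[H^a_k\mid\mathcal F_{t_k}]$,*
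$$\operatorname{Cov}(Y(0),Y(1))=\sum_{k<N}\mathbb E[H^0_kH^1_k]-\sum_{k<N}\mathbb E[\bar H^0_k\bar H^1_k],\tag{10}$$
$$(1-p_a)\,\mathbb I\{t_k<\tau_a\le t_{k+1}\}\le H^a_k\le\mathbb P(G^a_k\mid\mathcal F_{t_{k+1}})+\delta I^a_{t_k}.\tag{11}$$

*Proof.* The processes
$$Z^a_t=\mathbb P(\tau_a>T\mid\mathcal F_t)=I^a_t\,\mathbb P^a_{X^a_t}(\tau_a>T-t)$$
are martingales in the same filtration. They run from $1-p_a$ to $1-Y(a)$. Put
$$h_a(t)=\sup_{y\in K_a}\mathbb P^a_y(\tau_a>T-t)\in[1-p_a,1],\qquad H^a_k=h_a(t_{k+1})I^a_{t_k}-Z^a_{t_{k+1}}.$$
Then $Z^a_{t_{k+1}}-Z^a_{t_k}=\bar H^a_k-H^a_k$. Orthogonality of martingale increments gives (10).

For (11) there are three cases. If $\tau_a\le t_k$, then $H^a_k=0$. If $t_k<\tau_a\le t_{k+1}$, then $H^a_k=h_a(t_{k+1})$ and $G^a_k$ has occurred. If $\tau_a>t_{k+1}$, then $H^a_k\ge0$, and the upper bound is Proposition A.5. ∎

By (9) and (11),

$$\begin{aligned}\mathbb E[H^0_kH^1_k]&\le\mathbb P^{[t_{k+1}]}(G^0_k\cap G^1_k)+3\delta\,\mathbb P(\tau_0>t_k),\\ \mathbb E[\bar H^0_k\bar H^1_k]&\le\mathbb P^{[t_k]}(G^0_k\cap G^1_k)+3\delta\,\mathbb P(\tau_0>t_k).\end{aligned}\tag{12}$$

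### A.4 Proof of Theorem 4.1

It suffices to prove each part for small $\eta$, with a fixed multiple of $\eta$ in the exponent.

**Part 1.** Take $t_k=k$. The event $G^0_k\cap G^1_k$ involves $(\ell+1)^2$ pairs of absorption times. Apply (7) in the compatible models $\mathbb P^{[k]}$ and $\mathbb P^{[k+1]}$. Both expectations in (12) are then at most
$$\big[(\ell+1)^2e^{-(J-2\eta)/\varepsilon}+3\delta\big]\,\mathbb P(\tau_0>k^-).$$
Moreover $\sum_{k<T}\mathbb P(\tau_0>k^-)\le(L+1)\Theta_0$. Both sums in (10) are nonnegative, so
$$|\operatorname{Cov}(Y(0),Y(1))|\le C\,\Theta_0\,e^{-(J-4\eta)/\varepsilon}.$$
Dividing by the lower bound in (8) gives $|\psi-p_1|\le e^{-(J-B_0-6\eta)/\varepsilon}$ for small $\varepsilon$.

**Part 2.** Assume $6\eta<\underline c$. Let $m=L'+L$, $T\ge m$ and $N=\lfloor T/m\rfloor$. Put $t_k=km$ for $k<N$. Use the mechanism of Proposition A.4 in the first $L'$ steps of each block, and independent noise at all other times. This is a Markovian SCM.

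Under $\mathbb P^{[t_k]}$, the worlds evolve independently from time $t_k^-$ onward. By (6) and (12),
$$\mathbb E[\bar H^0_k\bar H^1_k]\le(2m+\ell)^2q_0q_1+3\delta\le\nu:=e^{-(B_0+B_1-5\eta)/\varepsilon}.$$

Since $\Theta_0\ge\kappa T$, (8) gives $T\le Ce^{(B_0+\eta)/\varepsilon}$. Hence $T\nu\le Ce^{-(B_1-6\eta)/\varepsilon}\to0$. By (10), the covariance is at least $-T\nu$, so
$$\mathbb P(\tau_0>T,\tau_1>T)\ge\kappa^2-T\nu\ge\kappa^2/2.$$

Both worlds are therefore unabsorbed at each $t_k$ with probability at least $\kappa^2/2$. Proposition A.4 and (11) yield
$$\mathbb E[H^0_kH^1_k]\ge\tfrac12\kappa^4e^{-(J+\eta)/\varepsilon}.$$
This exceeds $2\nu$ for small $\varepsilon$, because $B_0+B_1-J\ge\underline c>6\eta$. Sum (10) over the $N\ge T/(2m)$ blocks and divide by $p_0\le Tq_0$ to obtain
$$\psi-p_1\ge\frac{\kappa^4}{8m}\,e^{-(J-B_0+2\eta)/\varepsilon}.$$

**Part 3.** Let $m=\lceil e^{B/(2\varepsilon)}\rceil$, so that $m\ge\ell$. If $T<m$, then $p_1\le mq_1\le2e^{-(B/2-\eta)/\varepsilon}$, and the claim follows from $\psi\ge0$.

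Otherwise take $N=\lfloor T/m\rfloor$ and $t_k=km$ for $k<N$. Put
$$\alpha^a_k=\mathbb P(t_k<\tau_a\le t_k+L\mid\mathcal F_{t_k}).$$
Applying (6) to the remaining times in $G^a_k$, and using (11), gives
$$\bar H^a_k\le\alpha^a_k+4mq_aI^a_{t_k}.$$
Since also $\bar H^1_k\le1$,
$$\bar H^0_k\bar H^1_k\le\alpha^0_k+4mq_0I^0_{t_k^-}\big(\alpha^1_k+4mq_1\big).$$
By (6), $\mathbb E[\alpha^a_k\mid\mathcal F_{t_k^-}]\le Lq_aI^a_{t_k^-}$. It follows that
$$\mathbb E[\bar H^0_k\bar H^1_k]\le Cq_0(1+m^2q_1)\,\mathbb P(\tau_0>t_k^-).$$

We have $\Theta_0\ge m/2$ for small $\varepsilon$, because $mq_0\to0$. By monotonicity,
$$\sum_{k<N}\mathbb P(\tau_0>t_k^-)\le1+\frac{\Theta_0}{m-L}\le\frac{4\Theta_0}{m}.$$
Drop the first sum in (10) and use (8). This gives
$$p_1-\psi\le Ce^{2\eta/\varepsilon}\big(m^{-1}+mq_1\big)\le Ce^{-(B/2-3\eta)/\varepsilon}.\qquad∎$$

### A.5 Proof of Theorem 4.2

**Part 1.** If an optimal $x^0$ dominates an escape path $x^1$, their joint cost is $B_0$, so $J=B_0$. Conversely, suppose $J=B_0$. Proposition A.1(5) provides a pair with
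$$B_0\le\sum_t s_t(x^0)\le\sum_t\max\{s_t(x^0),s_t(x^1)\}=B_0.$$
Thus $x^0$ is optimal and dominates $x^1$. If $B_1=B_0$, the dominated path costs at least $B_0$, which forces equal surprises at every time.

**Part 2.** The set $\Psi$ is an interval containing $p_1$. By Theorem 4.1(3), it suffices to construct compatible models with $\psi\to1$.

*Neighborhoods.* For $-R<j<0$, the frame $z_j$ differs from $o_0$ and from all earlier frames of $z$. Otherwise we could delete a part of $z$ containing step $j$, whose surprise is positive, and obtain a cheaper escape.

For $-R\le j\le0$, let $O^0_j$ and $O^1_j$ be the open balls of radius $\rho$ about $z_j$ and $y_j$. As before, the ball about $\dagger$ is $\{\dagger\}$. Choose $\rho$ so small that:

- the sets $O^0_j$ are disjoint;
- no point within $\rho$ of the compact set $\{o_0\}\cup\{z_t:t\le-R\}$ lies in any $O^0_j$ with $j>-R$;
- for small $\varepsilon$, $-R<j\le0$ and $(x,x')\in O^0_{j-1}\times O^1_{j-1}$, we have $P_0(x,O^0_j)\le P_1(x',O^1_j)$, and $P_0(x,O^0_j)\to0$ uniformly.

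The last condition follows from $0\le s_j(y)<s_j(z)$, continuity and Assumption 3.3. Take $n$ from Proposition A.1(1) for this $\rho$.

*The model.* Generate $X^0$ from $P_0$. Suppose the frames at time $t-1$ are $(x,x')\in O^0_{j-1}\times O^1_{j-1}$ for some $-R<j\le0$. Put
$$\pi=P_0(x,O^0_j),\qquad \mu=P_1(x',\cdot\mid O^1_j).$$
Using fresh randomness, draw $X^1_t$ from $\mu$ if $X^0_t\in O^0_j$, and from $(P_1(x',\cdot)-\pi\mu)/(1-\pi)$ otherwise. The latter is a probability measure within $\pi$ of $P_1(x',\cdot)$ in total variation. At all other pairs, draw $X^1_t$ from $P_1(x',\cdot)$. Averaging over $X^0_t$ shows that this model is compatible.

*Factual escapes follow $z$.* Extend both videos by rest to negative times. Let $F_i$ be the event that $\tau_0=i$ and that $X^0_{i+j}$ is at distance less than $\rho$ from $z_j$ for all $-R-n\le j<0$.

By uniqueness and Proposition A.1(5), there is $\beta>0$ such that every escape path absorbed at time $0$ that violates these distance conditions costs at least $B_0+3\beta$. Choose $\rho'$ with $g(\rho')\le\beta$. Take $L$ from Proposition A.1(2) for $\rho'$ and $C=B_0+3\beta$, and put $M=L+R+n$.

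On $\{\tau_0=i\}\setminus F_i$, the path from time $(i-M)_+$ to time $i$ costs at least $B_0+2\beta$. This is immediate if the window starts at time $0$ or if the cost exceeds $C$. Otherwise the path visits $D_0(\rho')$ before time $i-R-n$. Replacing all frames before that visit by $o_0$ adds at most $\beta$ and gives an escape path that still violates the distance conditions.

Proposition A.2 now gives
$$\sum_{i\le T}\mathbb P(\{\tau_0=i\}\setminus F_i)\le(M+1)\,\Theta_0\,e^{-(B_0+\beta)/\varepsilon}.$$
By (8) with $\eta<\beta$, this is $o(p_0)$.

*The other world follows.* Condition on a path of $X^0$ in $F_i$. The choice of $\rho$ forces $i\ge R$. It also ensures that world $0$ enters no target $O^0_j$, $j>-R$, in the $n$ steps ending at time $i-R$. In these steps world $1$ uses kernels within $o(1)$ of $P_1$.

By Propositions A.1(1) and A.2, with probability $1-o(1)$ world $1$ is therefore either already absorbed or in $O^1_{-R}=D_1(\rho)$ at time $i-R$. Steps at negative times have zero cost, so this includes the case $i-R<n$. From $O^1_{-R}$, the construction moves world $1$ through $O^1_{-R+1},\dots,O^1_0=\{\dagger\}$.

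Hence $\tau_1\le i$ with conditional probability $1-o(1)$, uniformly over $i$ and over paths in $F_i$. Summing over $i\le T$ gives $\psi\to1$. ∎

## B Calculations for the Examples

### B.1 Two Families of Kernels

**Gaussian dynamics.** Let $X_{t+1}=f(X_t)+\sqrt\varepsilon\,\sigma(X_t)\xi_t$ in $\mathbb R^d$, with $f,\sigma$ continuous and $\sigma$ invertible. Let $K$ be the closure of a bounded open set, and identify its complement with $\dagger$. Suppose $f(K)\subset\operatorname{int}K$ and the iterates of $f$ converge uniformly on $K$ to $o$.

Every open subset of $\hat K$ corresponds to a subset of $\mathbb R^d$ contained in the closure of its interior. Laplace's method therefore gives Assumption 3.3 with
$$c(x,y)=\tfrac12|\sigma(x)^{-1}(y-f(x))|^2,\qquad c(x,\dagger)=\inf_{y\notin K}c(x,y).$$
Zero-cost paths are orbits of $f$, so Assumption 3.4 holds.

**Energy-based dynamics.** Let $P(x,dy)\propto e^{-E(x,y)/\varepsilon}m(dy)$, where $E$ is continuous and $m$ is a finite measure with full support on $\hat K$. Assumption 3.3 holds with $c(x,y)=E(x,y)-\min_zE(x,z)$. Assumption 3.4 is a condition on $E$, which we impose.

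In both families $c(o,o)=0$. For all $x$ near $o$ and small $\varepsilon$, the transition density is therefore at least $e^{-\eta/(2\varepsilon)}$ on a fixed small ball about $o$. This gives Assumption 3.5.

### B.2 The Scene of Section 5

Describe an escape path by its innovations $u_t=(x_t-\lambda_ax_{t-1})/\sqrt{1-\lambda_a^2}$, with the last step ending at the cheaper endpoint of $K_a$. Then $s_t=u_t^2/2$. If absorption occurs at time $0$, the endpoint equals $\langle e_a,u\rangle$, where
$$e_a(t)=\sqrt{1-\lambda_a^2}\;\lambda_a^{-t}\,\mathbb I\{t\le0\}.$$
These are nonnegative unit vectors with $\langle e_0,e_1\rangle=r$. A relative time shift decreases their inner product. By Cauchy–Schwarz, $B_0=1/2$ and $B_1=\theta^2/2$, and the optimal factual path has $u=e_0$ uniquely.

Suppose $\theta<r$. For small $\omega>0$ and large $R$, the innovations $(1-\omega)e_0\,\mathbb I\{t>-R\}$ drive world $1$ past $\theta$ by time $0$. Stopping at the first exit gives the path required by Theorem 4.2(2). In particular $J=B_0$.

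Suppose $r\le\theta\le1$. For any pair of escape paths, let $w_t=\max\{|u^0_t|,|u^1_t|\}$. Suitable shifts $e'_a$ of $e_a$ satisfy $\langle w,e'_0\rangle\ge1$ and $\langle w,e'_1\rangle\ge\theta$. Put
$$v=(1-r\theta)e'_0+(\theta-r)e'_1,\qquad Q=1-2r\theta+\theta^2.$$
Then $\langle w,v\rangle\ge Q$ and $\|v\|^2\le(1-r^2)Q$, so
$$\tfrac12\|w\|^2\ge\frac{Q}{2(1-r^2)}=\frac12+\frac{(\theta-r)^2}{2(1-r^2)}.$$
Conversely, use the unshifted innovations $v/(1-r^2)$ in both worlds, and stop each world when it first reaches its threshold. This costs at most the same amount, which proves (5).

For the limits of $p_a$ we use the theorem of Berman (1964). If a stationary standard Gaussian sequence has lag-$k$ correlation $o(1/\log k)$, and $T\,\mathbb P(\xi>u_T)\to b$, then its first $T$ terms all stay below $u_T$ with probability tending to $e^{-b}$.

With probability tending to one, our recursions stay inside $K_a$ for the first $C\log(1/\varepsilon)$ steps and are within $\varepsilon^2$ of their stationary versions afterwards. Moving a threshold by $\varepsilon^2$ changes its tail probability by a factor $1+o(1)$. Exits through $-2$ are negligible by a union bound. Thus $p_1\to1/2$, and $p_0\to1/2$ when $\theta=1$. For $\theta<1$, the union bound $p_0\le2T\,\mathbb P(\sqrt\varepsilon\,\xi>1)$ gives $p_0\to0$.
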